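\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[lem]{Example}
\newtheorem{defin}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathfrak E}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Gibbs/Metropolis algorithms on a nonconvex polytope:\\
fractional and undecidable gap exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a convex polytope, the Metropolis algorithm with finitely many
directions and step size $h$ has either a spectral gap of order $h^2$
or no gap. We determine how far this extends to connected finite
unions of open convex polytopes in $\R^d$. If the gap is positive for
all $h$, its smallest possible order is $h^2$ for $d=2,3$,
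$h^2/|\log h|$ for $d=4$, and $h^{d-2}$ for $d\geq5$. For every
rational $\alpha\geq2$, the order $h^\alpha$ occurs on a star-shaped
Lipschitz polytope of some dimension. For rational polytopes of this
kind in $\R^{18}$, with the coordinate directions and a positive gap,
no algorithm decides whether the gap is $h^{2+o(1)}$ or $O(h^{8/3})$.
\end{abstract}

\section{Introduction}
\subsection{Overview}

Updating one coordinate at a time by a small Metropolis step is among
the simplest ways to sample from a region $\Omega\subset\R^d$. More
generally, fix a finite set of directions. The chain chooses a
direction $e$ and a number $t\in[-h,h]$, both uniformly, and replaces
$x$ by $x+te$ unless this point is outside $\Omega$. Diaconis, Lebeau
and Michel \cite{DLM} found a dichotomy for the spectral gap $g(h)$
when $\Omega$ is a convex polytope. Either there is no gap, or
$g(h)\sim\nu_1h^2$ as $h\to0$, where $\nu_1$ is a Neumann eigenvalue.
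For proposals uniform in a ball, they proved such asymptotics on every
bounded connected Lipschitz domain \cite{DLM2}. It is thus natural to
expect that convexity is only a convenience in \cite{DLM}.

We show that it is essential. Consider connected finite unions of open
convex polytopes on which $g(h)>0$ for all $h$. Theorem \ref{thm:A}
gives the best possible general lower bound on $g(h)$. Its order is
$h^2$ in dimensions two and three, $h^2/|\log h|$ in dimension four,
and $h^{d-2}$ from dimension five on. Theorem \ref{thm:B} shows that,
as the dimension varies, every rational exponent $\alpha\geq2$ occurs.
Theorem \ref{thm:C} shows that in dimension $18$ no algorithm can
tell, from the rational inequalities defining $\Omega$, whether the
exponent is $2$. So the finite geometric test of \cite{DLM} has no
effective substitute. All the examples use the coordinate directions
and are star-shaped with respect to a ball. In particular the ball
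walk on them has a gap of order $h^2$.

The cause is that a chain started very near a face of codimension two
may be unable to move away from that face. On a nonconvex polytope it
can still escape, by travelling along the face to a distant exit. The
gap is then governed by lower-dimensional sections of $\Omega$, which
can be far more singular than $\Omega$ itself.

Much is now known about coordinate walks with long steps on convex
bodies \cite{LV,NRS,KV}. Star-shaped and other nonconvex bodies are
treated in \cite{CDV,VW}, with full-dimensional proposals. We know of
no earlier work on the order of $g(h)$ for fixed directions on
nonconvex polytopes. Undecidability is known for the gap of quantum
spin systems \cite{CPW} and for stability of constrained random walks
\cite{Gam}, and hardness of estimating mixing times of chains given by
circuits is proved in \cite{BBM}. There the computation is written
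into the interaction or the transition rule. Here the rule is fixed,
the target is uniform, and only the polytope varies. We borrow the
simulation of machines by piecewise affine maps and polyhedral flows
from \cite{Moo,AMP,BBKPT}. The idea of controlling all initial
configurations of a machine at once goes back to Hooper \cite{Hoo}.

The rest of this section fixes notation and collects elementary
inequalities. Section \ref{sec:A} proves the general lower bound and
its sharpness. Section \ref{sec:B} shows how to assemble a polytope
from prescribed sections and obtains the rational exponents. Section
\ref{sec:C} uses the same device to simulate a counter machine. The
last section has some complements.

\subsection{Basic definitions}

A \emph{polytope} is a connected set $\Omega=P_1\cup\dots\cup
P_m\subset\R^d$, $d\geq2$, where the $P_i$ are nonempty bounded open
convex polytopes. It is a \emph{star polytope} if the $P_i$ have a
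common point. It is then star-shaped with respect to a ball, hence
Lipschitz. Let $\E$ be a set of $p$ nonzero vectors spanning $\R^d$.
The Metropolis operator is
\[
M_hf(x)=f(x)+\frac1{2ph}\sum_{e\in\E}\int_{-h}^h
1_\Omega(x+te)\bigl(f(x+te)-f(x)\bigr)\,dt .
\]
Functions are real, bounded and Borel, and $f_U$ is the mean of $f$ on
$U$. For an open set $U$ put
\[
W_Uf(x)=\sum_{e\in\E}\frac1h\int_{-h}^h1_U(x+te)|f(x+te)-f(x)|^2dt,
\qquad \cE_U(f)=\int_UW_Uf .
\]
The spectral gap of $M_h$ on $L^2(\Omega)$ is
\begin{equation}\label{gap}
g(h)=\frac1{4p}\inf_f\frac{\cE_\Omega(f)}{\int_\Omega|f-f_\Omega|^2}.
\end{equation}

\begin{defin}
The pair $(\Omega,\E)$ is \emph{gapped} if $g(h)>0$ for all $h>0$.
\end{defin}

By \eqref{gap}, $hg(h)$ is nondecreasing. So a pair that is not gapped
has $g(h)=0$ for all small $h$. For convex $\Omega$, the family $\E$
is called \emph{weakly incoming} if, from each boundary point, short
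moves along some vector of $\pm\E$ stay in $\overline\Omega$ and lower
the number of active constraints. By \cite[Proposition 1.5 and Theorem
2.1]{DLM}, this is equivalent to being gapped, and it implies
$g(h)\sim\nu_1h^2$ with $\nu_1>0$.

\begin{exa}\label{exa}
Let $k\geq2$, and write points of $\R^2\times\R^k$ as $(y,x)$. Put
\begin{align*}
P_1&=\{y_1/2<y_2<2y_1,\ y_1<1/2,\ x\in(0,1)^k\},\\
P_2&=\{|y_2|<1,\ 0<x_i<y_1<1\text{ for all }i\}.
\end{align*}
Use the coordinate directions on $P_1\cup P_2$. When $|y|\ll h$, the
variable $y$ is almost frozen until $x$ comes within $h$ of one vertex
of the cube. This example attains the lower bound of Theorem
\ref{thm:A}.
\end{exa}

From now on $h$ is small. Constants in $\lesssim$, $\gtrsim$ and
$\asymp$ may depend on the fixed data, such as the polytope or the
machine. They never depend on $h$, on $f$, or on the section or
parameters under consideration. Boxes have sides parallel to the axes.

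\begin{lem}\label{lem:box}
Use the coordinate directions, and fix $L\geq1$. For $U$ open, $e$ a
coordinate vector and $r>0$,
\begin{equation}\label{seg}
\frac1r\iint_{|t|<r,\ [x,x+te]\subset U}|f(x+te)-f(x)|^2\,dt\,dx
\leq8\max\Bigl(\frac hr,\frac{r^2}{h^2}\Bigr)\cE_U(f).
\end{equation}
If $B$ is a box with sides in $[h^3,L]$ and $A\subset B$ has positive
measure, then
\begin{equation}\label{box}
\int_B|f-f_B|^2\lesssim h^{-2}\cE_B(f),\qquad
\int_Bf^2\lesssim\frac{|B|}{|A|}\Bigl(h^{-2}\cE_B(f)+\int_Af^2\Bigr).
\end{equation}
If $J\subset I$ are intervals and $1\leq|I|\leq L$, then
\begin{equation}\label{trace}
\int_J|f-f_I|^2\lesssim(1+|J|h^{-2})\,\cE_I(f).
\end{equation}
\end{lem}

\begin{proof}
Cut the segment into $n=\lceil r/h\rceil$ equal steps. By
Cauchy--Schwarz, the double integral in \eqref{seg} is at most
$n^3h\,\cE_U(f)$, which proves \eqref{seg}. Taking for $r$ the length
of an interval gives the first part of \eqref{box} in dimension one.
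The general case follows by tensorization of the variance. For the
second part, use $|A|f_B^2\leq2\int_Af^2+2\int_B|f-f_B|^2$.

Finally, cut $I$ into equal intervals $I_k$ with length in
$[h/4,h/2]$. Then
\[
\sum_k\int_{I_k}|f-f_{I_k}|^2+h\sum_k|f_{I_{k+1}}-f_{I_k}|^2\lesssim\cE_I(f).
\]
There are $O(1/h)$ intervals, so $|f_{I_k}-f_I|^2\lesssim
h^{-2}\cE_I(f)$ for all $k$. This gives \eqref{trace}.
\end{proof}

We also use Hoffman's bound \cite{Hof}. For each matrix $A$ there is
$C$ such that, whenever $Az\leq b$ has a solution, every $x$ is within
$C|(Ax-b)_+|$ of a solution. With compactness, this gives:
\begin{itemize}
\item[(H)] If $\Pi$ is a compact convex polytope and $\ell$ is an
affine map, there are $c,C>0$ such that every $x\in\Pi$ with
$|\ell(x)|\leq c$ is within $C|\ell(x)|$ of a zero of $\ell$ in $\Pi$.
\end{itemize}

\section{The Sharp Lower Bound on the Spectral Gap}\label{sec:A}

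This section finds the smallest possible order of a positive gap. Put
\[
\varphi_0=\varphi_1=h^2,\qquad\varphi_2=\frac{h^2}{|\log h|},\qquad
\varphi_k=h^k\quad(k\geq3).
\]

\begin{thm}\label{thm:A}
Let $d\geq2$.
\begin{enumerate}
\item[i)] If $\Omega\subset\R^d$ is a polytope and $(\Omega,\E)$ is
gapped, then $\varphi_{d-2}\lesssim g(h)\lesssim h^2$.
\item[ii)] For $d\geq4$, the star polytope of Example \ref{exa} with
$k=d-2$ is gapped for the coordinate directions, and
$g(h)\asymp\varphi_{d-2}$.
\end{enumerate}
\end{thm}

The upper bound in i) follows by taking $f$ linear in \eqref{gap}. For
the lower bound we spread a point mass over sections of increasing
dimension, and estimate the cost of each stage.

A \emph{flat} is a subspace $V$ spanned by a possibly empty subset of
$\E$. Write $v=\dim V$. A translate $A$ of $V$ carries its
$v$-dimensional Lebesgue measure, which is a unit mass if $v=0$. Its
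balls are denoted $B_A(z,r)$. For fixed $f$ put
$\cE[A]=\int_{A\cap\Omega}W_\Omega f$, where all directions of $\E$
are counted. Thus
\begin{equation}\label{fubini}
\int_{V^\perp}\cE[y+V]\,dy=\cE_\Omega(f).
\end{equation}
Given $A$, $P_i$ and $0<\eta\leq1$, let $S_\eta$ be the convex set of
$z\in A$ with $B_A(z,\eta h)\subset P_i$. A probability measure on $A$
is \emph{$\eta$-regular in $P_i$} if it is carried by $S_\eta$ and has
density at most $(\eta h)^{-v}$. Constants may depend on $\eta$. We
say \emph{regular} when $\eta$ is some positive constant.

\begin{lem}\label{lem:res}
Let $\mu,\mu'$ be measures on $A$ that are $\eta$-regular in the same
$P_i$.
\begin{enumerate}
\item[i)] $|\mu f-\mu'f|^2\lesssim h^{-v-1}\cE[A]$.
\item[ii)] If $P_i\cap A$ contains a ball of radius $\eta$, then
$|\mu f-\mu'f|^2\lesssim\varphi_v^{-1}\cE[A]$.
\item[iii)] $\min_c\int_{S_\eta}|f-c|^2\lesssim h^{-2}\cE[A]$.
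\end{enumerate}
\end{lem}

\begin{proof}
The case $v=0$ is trivial. Otherwise choose a basis of $V$ in $\E$,
and let $c_0<\eta/4$ be a small constant. For $z\in S_{\eta/2}$ and
$w\in V$ with $|w|<c_0h$, go from $z$ to $z+w$ by one step along each
basis vector. These are moves of the chain inside $P_i$, so
\[
h^{-v}\int_{S_{\eta/2}}\int_{|w|<c_0h}|f(z+w)-f(z)|^2\,dw\,dz\lesssim\cE[A].
\]
Let $F$ be the convolution of $f$, within $A$, with a standard
mollifier of radius $c_0h$. Let $\bar F(z)$ be the mean of $F$ on
$B_A(z,c_0h)$. The last display gives
\[
\int_{S_{\eta/2}}\bigl(|f-F|^2+h^2|\nabla F|^2\bigr)
+\int_{S_\eta}|f-\bar F|^2\lesssim\cE[A].
\]
The Poincar\'e constant of a convex set is bounded in terms of its
diameter \cite{PW}, so iii) follows. Also
$|\mu f-\mu\bar F|^2\lesssim h^{-v}\cE[A]$, and likewise for $\mu'$.
It remains to bound the oscillation of $\bar F$ on $S_\eta$.

Let $B_0,B_1\subset S_{\eta/2}$ be balls with centers $b_0,b_1$ and
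radii $r_0\leq r_1$. Let $B_t=(1-t)B_0+tB_1$ have radius $r_t$, and
put $l=|b_1-b_0|+r_1-r_0$. Differentiating $F_{B_t}$ gives
\[
|F_{B_1}-F_{B_0}|\leq\int|\nabla F|\,\omega,\qquad
\omega=l\int_0^1\frac{1_{B_t}}{|B_t|}\,dt .
\]
If $s<t$ and $B_s$ meets $B_t$, then $l(t-s)\leq3r_t$. Hence
$\int\omega^2\leq6l\int_0^1r_t|B_t|^{-1}dt$, and
\[
|F_{B_1}-F_{B_0}|^2\lesssim h^{-2}\cE[A]\int_0^1r_t^{1-v}\,dt .
\]
Take $r_0=r_1=c_0h$ for i). For ii) take $r_0=c_0h$ and a fixed ball
$B_1$ of radius $\eta/2$. The last integral is then $O(h^2/\varphi_v)$.
\end{proof}

We next show that a positive gap forces every section to have an exit
of size comparable to $h$. Fix a flat $V\neq\R^d$ and orthonormal
coordinates on $V$ and $V^\perp$. Let $\pi$ be the projection on
$V^\perp$. For $y\in V^\perp$ and $e\in\E$ put
\begin{align*}
Z_i(y)&=\{z\in V:\ y+z\in P_i\},\\
Z_{ije}(y,h)&=\{(z,t)\in V\times(-h,h):\ y+z\in P_i,\ y+z+te\in P_j\}.
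\end{align*}
Let $\rho_i$ and $\rho_{ije}$ be the largest $r\leq1$ such that the
corresponding set contains an open cube of half-side $r$, with value
$0$ for the empty set. For $v=0$ this means $\rho_i=1_{P_i}$. If
$v=d-2$, let $\Sigma$ be the finite set of vertices of the polygons
$\pi P_i$, and add the functions $\rho_\sigma=|y-\sigma|_\infty$,
$\sigma\in\Sigma$, to the list.

By Fourier--Motzkin elimination, all these functions of $(y,h)$ are
piecewise affine, though possibly discontinuous. Thus finitely many
hyperplanes cut a box containing $\pi\Omega\times(0,1)$ into open
convex cells $\mathcal C$, on each of which every $\rho$ equals an
affine function $\rho^{\mathcal C}$. Call $y$ \emph{generic} if
$(y,h)$ is in a cell. For each small $h$, almost every $y\in\pi\Omega$
is generic. Call $(i,j,e)$ an \emph{$\eta$-link} if
$\rho_{ije}(y,h)\geq\eta h$.

\begin{lem}\label{lem:exit}
Let $(\Omega,\E)$ be gapped. For each $\eta>0$ there is $\eta'>0$ with
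the following property. If $h$ is small, $y$ is generic and
$\rho_i(y)\geq\eta h$, there is a chain of $\eta'$-links
$(i_{l-1},i_l,e_l)$, $1\leq l\leq k\leq m$, with $i_0=i$,
$e_1,\dots,e_{k-1}\in V$ and $e_k\notin V$. If $v=d-2$ and
$|y-\sigma|_\infty<\eta'h$ for some $\sigma\in\Sigma$, one can also
require $\rho_{i_l}(y)\geq\eta'$ for $0\leq l<k$.
\end{lem}

\begin{proof}
Let $\mathcal C$ be the cell of $(y,h)$, and let $\mathcal J$ be the
set of functions $\rho$ with $\rho(y,h)<\eta'h$. By (H), there is
$(y^*,h^*)\in\overline{\mathcal C}$ within $C\eta'h$ of $(y,h)$ at
which $\rho^{\mathcal C}$ vanishes for all $\rho\in\mathcal J$. There
are finitely many pairs $(\mathcal C,\mathcal J)$, so $C$ does not
depend on $\eta'$. For small $\eta'$ we have $h^*\geq h/2$ and
$\rho_i^{\mathcal C}(y^*)>0$.

Call $(j,j',e)$ \emph{open} if $\rho^{\mathcal C}_{jj'e}(y^*,h^*)>0$.
An open triple has $\rho_{jj'e}\notin\mathcal J$, so it is an
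$\eta'$-link. Let $I$ be the set of indices reachable from $i$ by open
triples with $e\in V$. We must find an open triple with $j\in I$ and
$e\notin V$. Suppose there is none.

Choose $(y_n,h_n)\in\mathcal C$ tending to $(y^*,h^*)$. Choose balls
$Y_n\ni y_n$ with radii tending to $0$ and
$Y_n\times\{h_n\}\subset\mathcal C$. Put
$U_n=(Y_n+V)\cap\bigcup_{j\in I}P_j$. Then $|U_n|\to0$ and
$\liminf|U_n|/|Y_n|>0$. Every accepted move leaving $U_n$ belongs to a
set $Z_{jj'e}$ whose triple is not open. A convex set of bounded
diameter has volume at most a constant times its inradius, so these
sets have volume $o(1)$, uniformly over $Y_n$. Thus
$\cE_\Omega(1_{U_n})=o(|Y_n|)$ for the step size $h_n$, and
$g(h_n)\to0$. This contradicts $h_ng(h_n)\geq(h^*/2)g(h^*/2)>0$.

In the last case of the lemma, $\rho_\sigma\in\mathcal J$, so
$y^*=\sigma$. Since $\rho_j\geq\rho_{jj'e}$, the first index $j$ of an
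open triple has $\rho_j^{\mathcal C}(\sigma)>0$. These positive
numbers range over a finite set independent of $h$. As
$|y-\sigma|_\infty<\eta'h$, we get $\rho_j(y)\geq\eta'$ if $\eta'$ is
small enough.
\end{proof}

Put $w_v=h^{-v-1}$ for $v\leq d-3$, $w_{d-2}=\varphi_{d-2}^{-1}$,
$w_{d-1}=h^{1-d}$ and $w_d=\varphi_d^{-1}$.

\begin{lem}\label{lem:raise}
Let $(\Omega,\E)$ be gapped, let $V\neq\R^d$ be a flat, and let
$A=y+V$ with $y$ generic. For every measure $\mu$ on $A$ that is
$\eta$-regular in some $P_i$, there are $e\in\E\setminus V$ and a
regular measure $\mu'$ on $A+\R e$ with
$|\mu f-\mu'f|^2\lesssim w_v\,\cE[A]$.
\end{lem}

\begin{proof}
We have $\rho_i(y)\geq\eta h/\sqrt d$, so Lemma \ref{lem:exit}
provides a chain of $\eta'$-links. For a link $(j,j',e)$, take a cube
of half-side $\eta'h$ in $Z_{jj'e}$, and let $(z,t)$ be uniform on the
concentric cube of half that size. The law of $y+z$ is regular in
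$P_j$ on $A$. The law of $y+z+te$ is regular in $P_{j'}$ on $A+\R e$.
The squared difference of the means of $f$ under these laws is
$O(h^{-v}\cE[A])$. If $v\leq d-3$, join $\mu$ to the first link, and
each link to the next, by Lemma \ref{lem:res} i). If $v=d-2$ and $y$
is within $\eta'h$ of $\Sigma$, use Lemma \ref{lem:res} ii) instead.

In the remaining cases $\pi P_i$ is an interval, or a polygon whose
vertices are at distance at least $\eta'h$ from $y$. So $y$ is at
distance $\gtrsim h$ from all its sides except possibly the nearest.
Choose $u\in\pm\E$ with $\pi u$ pointing strictly inward from that
side. Then $y+\tau\pi u\in\pi P_i$ for $\tau=ch$, where $c$ is any
small enough constant. Let $z\in S_\eta$. By Hoffman's bound,
$\overline P_i$ contains a point $z+\tau u+w$ with $w\in V$ and
$|w|\leq C\tau$. Fix $c$ so that $C\tau\leq\eta h/2$. Taking midpoints
with $B_A(z,\eta h)$ and using convexity gives
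\[
B_A(z,\eta h/4)+[0,\tau/2]\,u\subset P_i .
\]
Let $\mu'$ be the law of $z+tu$, with $z\sim\mu$ and $t$ independent
and uniform on $(\tau/8,\tau/4)$. It is regular on $A+\R u$, and
$|\mu f-\mu'f|^2\lesssim h^{-v}\cE[A]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A} i)]
Fix a closed ball in each nonempty $P_i\cap P_j$, including $i=j$.
Normalize $f$ to have mean zero on one of these balls. For almost
every $x\in\Omega$, the projection of $x$ is generic for every proper
flat. The mass $\delta_x$ is regular on $x+\{0\}$. Applying Lemma
\ref{lem:raise} $d$ times, always on sections through $x$, leads to a
regular measure on $\R^d$. Since $\Omega$ is connected, Lemma
\ref{lem:res} ii) compares this measure with the uniform measures on
all the fixed balls. Therefore
\begin{equation}\label{point}
f(x)^2\lesssim\sum_{V}w_{\dim V}\,\cE[x+V]\qquad\text{for almost every }x,
\end{equation}
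where the sum is over all flats.

Let $\mathcal N$ be the set of points lying in some $P_i$ within
$(1+\max|e|)h$ of two distinct facet hyperplanes of $P_i$. It lies
within $O(h)$ of finitely many affine subspaces of codimension two. So
the $v$-dimensional volume of $\mathcal N\cap(y+V)$ is $O(h^2)$ for
$v=d$, $O(h)$ for $v=d-1$, and $O(1)$ otherwise. By \eqref{fubini} and
\eqref{point},
\[
\int_{\mathcal N}f^2\lesssim
\Bigl(h^2w_d+hw_{d-1}+\max_{v\leq d-2}w_v\Bigr)\cE_\Omega(f)
\lesssim\varphi_{d-2}^{-1}\,\cE_\Omega(f).
\]

Now take $A=\R^d$ and $\eta$ small. The sets $S_\eta\subset P_i$
overlap in the fixed balls. So Lemma \ref{lem:res} iii) and the
normalization give $\int_{S_\eta}f^2\lesssim h^{-2}\cE_\Omega(f)$ for
each $i$. For $x\in P_i\setminus\mathcal N$, choose $u\in\pm\E$
pointing strictly inward from the nearest facet hyperplane. Then
$x+tu\in S_\eta$ for $h/2<t<h$, so
\[
f(x)^2\lesssim W_\Omega f(x)
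+\sum_{u\in\pm\E}\frac1h\int_0^h(1_{S_\eta}f^2)(x+tu)\,dt .
\]
Integration gives $\int_{\Omega\setminus\mathcal N}f^2\lesssim
h^{-2}\cE_\Omega(f)$, and i) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A} ii)]
The coordinate directions are weakly incoming to $P_2$. Indeed, at a
boundary point, move $y_2$ if $|y_2|=1$. Increase $y_1$ if $y_1=0$.
Move $x_i$ if $y_1>0$ and $x_i\in\{0,y_1\}$. In the remaining case
decrease $y_1$. So $P_2$ is gapped.

Fix $h<1/2$ and let $f$ have mean zero on $P_2$. Then
$\int_{P_2}f^2\leq C_h\cE_\Omega(f)$. From the part of $P_1$ where
$x\in(0,h/2)^k$, increasing $y_1$ by any $t\in(h/2,h)$ leads into
$P_2$. So the same bound holds on that part. By \eqref{box} on each
cube $\{y\}\times(0,1)^k$, it holds on $P_1$. Thus $\Omega$ is gapped
and i) applies.

For the upper bound, let $\chi(x)=1_{\{|x|_\infty>2h\}}$ if $k\geq3$,
and $\chi(x)=\log_+(|x|_\infty/2h)/|\log h|$ if $k=2$. On the cube,
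$\int\chi^2\asymp1$ and $\cE(\chi)\lesssim\varphi_k$. For $k=2$ this
follows from $\cE(\chi)\lesssim h^2\int|\nabla\chi|^2$. Take
$f=\chi(x)1_{P_1\cap\{y_1<\delta\}}$ with $\delta<h$. A move of $y$
from a point where $f\neq0$ cannot reach $P_2$, because it ends with
$y_1<2h<|x|_\infty$. It stays in $P_1$ only for $t$ in an interval of
length $O(\delta)$. Letting $\delta\to0$ in \eqref{gap} gives
$g(h)\lesssim\varphi_k$.
\end{proof}

\section{Rational Exponents}\label{sec:B}

This section shows that the exponent of the gap need not be an
integer. From here on, $\E$ is the set of coordinate directions.

\begin{thm}\label{thm:B}
For all integers $k,n\geq1$ there is a star polytope in dimension
$n(k+2)+4$ with $g(h)\asymp h^{2+k/n}$.
\end{thm}

Together with the cube, this gives every rational exponent
$\alpha\geq2$. The polytope will have a face along which the chain
cannot move. Position on this face acts as a parameter for the
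sections, and the gap selects the worst value of the parameter for the
given $h$.

\begin{defin}
A \emph{module} in $\R^N$ with parameter $s\in[0,1]^n$ consists of a
fixed open box $K$ and finitely many uniformly bounded \emph{pieces}.
Each piece is given by finitely many inequalities $a\cdot x<b(s)$,
with $a\neq0$ fixed and $b$ affine. For $s=(1,\dots,1)$, the box $K$
and all the pieces must have a common point. Let $D=D(s)$ be the union
of $K$ and the pieces, and put
\[
Q(f)=\cE_D(f)+h^2\int_Kf^2,\qquad
\lambda(s,h)=\inf_f\frac{Q(f)}{\int_Df^2},\qquad
\lambda^0(s,h)=\inf_{f|_K=0}\frac{\cE_D(f)}{\int_Df^2}.
\]
\end{defin}

Taking $f=1$ shows that $\lambda\leq h^2$.

\begin{prop}\label{prop:glue}
Given finitely many modules in $\R^{N_j}$ with a common parameter
$s\in[0,1]^n$, there is a star polytope in dimension $n+2+\sum_jN_j$
with
\[
\inf_{s\in(0,1)^n}\max_j\lambda_j(s,h)\lesssim g(h)\lesssim
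\inf_{s\in[0,1]^n}\sum_j\lambda_j^0(s,h).
\]
If the modules have rational data, the polytope has rational data
computable from them.
\end{prop}

\begin{proof}
For $y=(s,y',y'')\in\R^{n+2}$ put
$\ell_+=\sum s_i+y'+y''$ and $\ell_-=-\sum s_i-y'-2y''$. Then
$(s,\ell_+,\ell_-)$ is a system of linear coordinates. Let
\[
T=\{y:\ s\in(0,1)^n,\ \ell_+>0,\ \ell_->0,\ \ell_++\ell_-<1\}.
\]
Each coordinate vector increases $\ell_+$ and decreases $\ell_-$, both
at rate at least $1$. So every coordinate chord of $T$ through $y$ has
length at most $\ell_+(y)+\ell_-(y)$. This is the obstruction found in
\cite[Proposition 1.5]{DLM}.

Choose open boxes $Y\supset T$ and $X_j\supset\bigcup_sD_j(s)$. Let
$\Omega$ be the union of
\[
\Omega_0=\{(y,x):\ y\in T,\ x_j\in D_j(s)\text{ for all }j\}
\]
and the boxes $G_j=\{(y,x)\in Y\times\prod_iX_i:\ x_j\in K_j\}$.
Choosing a piece or $K_j$ in each module writes $\Omega_0$ as a finite
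union of convex polytopes. These and the $G_j$ have a common point,
with $s$ near $(1,\dots,1)$. So $\Omega$ is a star polytope.

Let $\lambda_*=\inf_s\max_j\lambda_j$, and let $f$ have mean zero on
the box $\bigcap_jG_j$. By \eqref{box}, $\int_{G_j}f^2\lesssim
h^{-2}\cE_\Omega(f)$ for all $j$. For each $y\in T$ choose $j$ with
$\lambda_j(s,h)\geq\lambda_*$, and apply the definition of $\lambda_j$
in the variable $x_j$. Integrating in the other variables gives
\[
\lambda_*\int_{\Omega_0}f^2\leq\cE_\Omega(f)+h^2\sum_j\int_{G_j}f^2
\lesssim\cE_\Omega(f).
\]
Since $\lambda_*\leq h^2$, the lower bound follows.

For the upper bound fix $h$, $s^0\in[0,1]^n$, and functions $f_j$ on
$\R^{N_j}$ vanishing on $K_j$. Let $T_\delta$ be the part of $T$ where
$|s-s^0|<\delta$ and $\ell_++\ell_-<\delta$. Put
$f=1_{T_\delta}(y)\prod_jf_j(x_j)$. At a point where $f\neq0$, no
$x_j$ is in $K_j$. From such a point, a move of $y$ is accepted only
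if it stays in $T$, and a move of $x_j$ only if it stays in $D_j(s)$.
Hence, as $\delta\to0$,
\[
\cE_\Omega(f)\leq\int_{T_\delta}\sum_j\cE_{D_j(s)}(f_j)
\prod_{i\neq j}\Bigl(\int_{D_i(s)}f_i^2\Bigr)dy+o(|T_\delta|).
\]
The energies and integrals over $D_j(s)$ are continuous in $s$, by
dominated convergence. The support of $f$ has volume tending to $0$,
so $\int_\Omega|f-f_\Omega|^2\sim\int_\Omega f^2$. Now \eqref{gap}
gives $4p\,g(h)\leq\sum_j\cE_{D_j(s^0)}(f_j)/\int_{D_j(s^0)}f_j^2$.
\end{proof}

We need two simple modules, with parameters $r,a,b\in[0,1]$. The only
purpose of $r$ is to provide the common point.
\begin{itemize}
\item The \emph{switch}, in $\R$, has $K=(2,3)$ and pieces $(0,1+2r)$
and $(1+b,3)$.
\item The \emph{funnel}, in $\R^{1+k}$, has $K=(2,3)\times(0,1)^k$ and
pieces $(0,1+2r)\times(0,a)^k$ and $(0,3)\times(0,b)^k$.
\end{itemize}

\begin{lem}\label{lem:simple}
For the switch, $\lambda\gtrsim h^2$ if $b\leq h/2$, and $\lambda^0=0$
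if $r=0$ and $b=2h$. For the funnel with $a>0$,
$\lambda\gtrsim h^2\min(1,b/a)^k$ if $b\geq h/2$, and
$\lambda^0\lesssim h^2(b/a)^k$ if $r=0$.
\end{lem}

\begin{proof}
Let $I,I'$ be the pieces of the switch, with $b\leq h/2$. The
intervals $J=(1-h/4,1)\subset I$ and $J'=(1+h/2,1+3h/4)\subset I'$ are
within one step of each other, so $h|f_J-f_{J'}|^2\lesssim\cE_D(f)$.
With \eqref{trace}, this gives $|f_I-f_{I'}|^2\lesssim
h^{-2}\cE_D(f)$. Since $K\subset I'$, \eqref{box} gives
$\int_Df^2\lesssim h^{-2}Q(f)$. For $r=0$ and $b=2h$, the function
$1_{(0,1)}$ has zero energy.

For the funnel with $b\geq h/2$, one third of the second piece lies in
$K$. By \eqref{box}, the integral of $f^2$ over that piece is
$O(h^{-2}Q(f))$. If $a\leq b$, it contains the first piece. Otherwise
it covers a fraction $(b/a)^k$ of the first piece, and we apply
\eqref{box} again. For $r=0$, take a fixed Lipschitz function of $x_1$
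equal to $1$ for $x_1\leq4/3$ and to $0$ for $x_1\geq5/3$. Its energy
is $O(h^2b^k)$, and its squared norm is at least $a^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Use the parameters $r,s_1,\dots,s_n$, and set $s_0=1$. Apply
Proposition \ref{prop:glue} to a switch with $b=s_n$ and to $n$
funnels with $(a,b)=(s_{j-1},s_j)$. The choice $r=0$,
$s_j=(2h)^{j/n}$ gives $g(h)\lesssim h^{2+k/n}$.

For the lower bound, consider any value of the parameters. If
$s_n\leq h/2$, the switch has $\lambda\gtrsim h^2$. If $s_n>h/2$ but
some $s_i<h/2$, then $s_{j-1}<h/2\leq s_j$ for some $j$, and that
funnel has $\lambda\gtrsim h^2$. Otherwise all $s_j\geq h/2$. The
ratios $s_j/s_{j-1}$ have product $s_n$, so one of them is at least
$(h/2)^{1/n}$. That funnel has $\lambda\gtrsim h^{2+k/n}$.
\end{proof}

\section{Undecidability of the Exponent}\label{sec:C}

This section encodes the halting problem in the order of the gap. A
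two-counter machine has states $1,\dots,H$, with $H\geq2$. It starts
in state $1$ with both counters zero, and halts in state $H$. Every
other state carries one of two kinds of instruction. The first
increments a counter and goes to a given state. The second goes to a
given state if a counter is zero, and otherwise decrements it and goes
to another given state. No algorithm decides whether such a machine
halts \cite{Min}.

\begin{thm}\label{thm:C}
From a two-counter machine one can compute rational inequalities
defining a star polytope $\Omega\subset\R^{18}$, gapped for the
coordinate directions, such that:
\begin{enumerate}
\item[i)] if the machine does not halt, then
$h^2|\log h|^{-4}\lesssim g(h)\lesssim h^2$;
\item[ii)] if the machine halts, then $h^4\lesssim g(h)\lesssim h^{8/3}$.
\end{enumerate}
In particular, no algorithm decides whether a given gapped rational
star polytope in $\R^{18}$ has $g(h)=h^{2+o(1)}$.
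\end{thm}

The machine will run in a network of thickness $\eps\ll h$, along
which the chain moves much faster than across it. The network only
works for $\eps\geq h^2$, since otherwise the chain takes too long to
turn its corners. So we first need a module that is fast for
$\eps\leq h^2$ and slows down as $\eps$ \emph{increases}. The
parameter $\eps$ ranges over $[0,R]$, for an integer $R\geq3$ fixed
later. Thus $\eps/R$ is a coordinate of $s$.

The \emph{slab}, in $\R^3$, has $K=(0,1)^2\times(2,3)$ and pieces
$(0,1)^2\times(0,\eps)$ and $(0,b)^2\times(0,3)$.

\begin{lem}\label{lem:slab}
For the slab, $\lambda^{-1}\lesssim h^{-2}|\log h|+\eps h^{-4}$ if
$b\geq h/2$. If $b=2h$ and $0<\eps\leq1$, then
$\lambda^0\lesssim h^4/\eps$.
\end{lem}

\begin{proof}
By \eqref{box}, the integral of $f^2$ over the second piece is
$O(h^{-2}Q(f))$. The vertical lines above $(0,h/2)^2$ meet $D$ in the
interval $(0,\max(3,\eps))$. Applying \eqref{box} and \eqref{trace} on
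these lines gives
\[
\int_{(0,h/2)^2\times(0,\eps)}f^2\lesssim(1+\eps h^{-2})Q(f).
\]
On the square $S=(0,1)^2$, apply Lemma \ref{lem:res} ii) to the
uniform measures on $(h/4,h/2)^2$ and $(1/4,3/4)^2$. With \eqref{box},
this gives, for every function $u$ on $S$,
\[
\int_Su^2\lesssim\varphi_2^{-1}\cE_S(u)+h^{-2}\int_{(0,h/2)^2}u^2 .
\]
Integrating over the heights in $(0,\eps)$ proves the first claim. For
the second, use the cutoff function of Lemma \ref{lem:simple} in the
vertical variable. Its energy is $O(h^4)$, and its squared norm is at
least $\eps$.
\end{proof}

\begin{prop}\label{prop:machine}
From a two-counter machine one can compute an integer $R\geq3$ and a
rational module in $\R^9$, with parameter $\eps\in[0,R]$, such that:
\begin{enumerate}
\item[i)] if the machine does not halt, then
$\lambda\gtrsim h^2|\log h|^{-4}$ for $h^2\leq\eps\leq R$;
\item[ii)] if the machine halts, then $\lambda^0\lesssim\eps^2$ for
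all small $\eps>0$ and $h$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:C}]
Apply Proposition \ref{prop:glue}, with parameters $(r,b,\eps/R)$, to
the switch, the slab and this module. The dimension is $3+2+1+3+9=18$.
If $b\leq h/2$, the switch has $\lambda\gtrsim h^2$. If $b\geq h/2$,
the slab has $\lambda\gtrsim h^4$. So $g(h)\gtrsim h^4$ in all cases,
and $\Omega$ is gapped.

Suppose the machine does not halt and $b\geq h/2$. For $\eps\leq h^2$
the slab has $\lambda\gtrsim h^2/|\log h|$. For $\eps\geq h^2$,
Proposition \ref{prop:machine} i) applies. This proves i). If the
machine halts, take $r=0$, $b=2h$ and $\eps=h^{4/3}$. Then
$g(h)\lesssim h^4/\eps+\eps^2=2h^{8/3}$.
\end{proof}

The rest of the section proves Proposition \ref{prop:machine}.

\paragraph{A volume-preserving simulation.}
Add an exit state $0$, which has no successor. Add to the counters
$a_1,a_2$ of the machine a fuel counter $a_3$ and a waste counter
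$a_4$. Define a map $\Phi$ on configurations as follows.
\begin{itemize}
\item In a state $1\leq q<H$, go to state $0$ if $a_3=0$. Otherwise
execute the instruction. An increment takes its unit from $a_3$. A
decrement puts its unit in $a_4$. A test that finds zero moves one
unit from $a_3$ to $a_4$.
\item In state $H$, move one unit to $a_3$ from the first nonzero
counter among $a_1,a_2,a_4$. If all three are zero, go to state $1$.
\end{itemize}
The \emph{size} $n=\sum a_i$ is conserved. Every executed instruction
decreases $a_1+a_2+2a_3$. So from any configuration, within $O(n+1)$
steps, $\Phi$ reaches state $0$ or the configuration $(1;0,0,n,0)$.
From the latter it simulates the true run until the fuel is spent or
the machine halts. Hence:
\begin{itemize}
\item[(N)] If the machine does not halt, every configuration of size
$n$ reaches state $0$ in $O(n+1)$ steps.
\item[(P)] If the machine halts, then $(1;0,0,n,0)$ is periodic for
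large $n$.
\end{itemize}

Represent $(q;a)$ by the dyadic box
$\{q\}\times\prod_i(2^{-a_i-1},2^{-a_i})$ in
$\mathcal Z=\{0,\dots,H\}\times[0,1]^4$. A \emph{rule} is a pair
$(q,X)$, where $q\geq1$ and $X$ is one of the $16$ products of
intervals $[0,\frac12]$ or $[\frac12,1]$. The rule determines which
counters are zero. On it, $\Phi$ is represented by
$(q,\xi)\mapsto(q',\Lambda\xi)$. Here $\Lambda$ is diagonal with
entries in $\{\frac12,1,2\}$, $\det\Lambda=1$, and
$\Lambda X\subset[0,1]^4$. This defines $\Phi$ almost everywhere off
state $0$. It maps each dyadic box onto the box of the next
configuration and preserves volume there.

\paragraph{The network.}
We store $\xi$ redundantly, so that a single coordinate move cannot
corrupt it. Put
\[
\kappa(\xi)=\Bigl(\xi_1,\xi_2,\xi_3,\xi_4,\ \sum_i\xi_i,\
\sum_i(2i-1)\xi_i\Bigr)\in[0,16]^6 .
\]
For a given rule and $0\leq j\leq6$, let $\kappa^j(\xi)$ have the
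first $j$ coordinates of $\kappa(\Lambda\xi)$ and the last $6-j$
coordinates of $\kappa(\xi)$. Then
\begin{equation}\label{code}
\text{any four coordinates of $\kappa^j(\xi)$ determine $\xi$.}
\end{equation}
Indeed, all coefficients in the last two coordinates are nonzero. The
ratio of the two coefficients of $\xi_i$ is $2i-1$ times a power of
$2$, so these four ratios are distinct.

Next we draw a subgraph of the lattice $\mathbb Z^3$. Number the rules
$k=1,\dots,16H$. The \emph{bus} of state $q$ is the segment
$[0,128H+7]\times\{q\}\times\{0\}$. The \emph{wire} of rule $k$,
leading from $q$ to $q'$, is the path
\[
(8k,q,0)\to(8k,q,1)\to(8k+7,q,1)\to(8k+7,q',1)\to(8k+7,q',0).
\]
The wires are disjoint and meet the buses only at their ends. The
\emph{gates} $(8k+j,q,1)$, $1\leq j\leq6$, cut the wire into closed
arcs numbered $0,\dots,6$. Let $\Gamma\subset\R^3\times\R^6$ be the
union of the following segments, called \emph{threads}:
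\begin{enumerate}
\item[a)] (bus of $q$)$\,\times\{\kappa(\xi)\}$, for $(q,\xi)\in\mathcal Z$;
\item[b)] (lattice edge in arc $j$)$\,\times\{\kappa^j(\xi)\}$, for
each rule $(q,X)$ and $\xi\in X$;
\item[c)] $\{\text{gate }j\}\times\{u\in[0,16]^6:\
u_i=\kappa^j(\xi)_i\text{ for }i\neq j\}$, for each rule $(q,X)$ and
$\xi\in X$.
\end{enumerate}
Each thread has the \emph{label} $(q,\xi)$. It is parallel to an axis,
and its length is bounded and at least $1$. For each rule and $\xi\in
X$, a bounded number of threads, each meeting the next, joins the bus
thread of $(q,\xi)$ to that of $(q',\Lambda\xi)$. As $\xi$ varies, the
threads sweep out finitely many compact convex polytopes of dimension
five, called \emph{bands}.

Write $A_\eps=A+(-\eps,\eps)^9$. The pieces of the module are the sets
$B_\eps$, with $B$ a band. They have the required form, since the
facet normals of this Minkowski sum do not depend on $\eps>0$. Let
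$R\geq3$ be an integer larger than the diameter of $\Gamma$, and put
$K=\{x\in(-2R,2R)^9:\ x_2<1/2\}$. The origin lies in $\Gamma\cap K$,
so it is a common point for $\eps=R$. We have $D=\Gamma_\eps\cup K$.

\begin{proof}[Proof of Proposition \ref{prop:machine} i)]
Let $h^2\leq\eps\leq R$. For a thread $\theta$, the set $\theta_\eps$
is a box of volume $\asymp\eps^8$. Let $z\in\theta$. Apply
\eqref{trace}, with $|J|=2\eps$, on each line of this box parallel to
$\theta$, and average over the lines. Since $\eps^{-1}\leq h^{-2}$,
\begin{equation}\label{corner}
\eps^8|f_{\{z\}_\eps}-f_{\theta_\eps}|^2\lesssim h^{-2}\cE_{\theta_\eps}(f).
\end{equation}
Let $\theta(\xi)$ be the threads of a band $B$. By \eqref{code}, and
because $\theta(\xi)$ depends affinely on $\xi$ in a box,
\begin{equation}\label{overlap}
\eps^4\,1_{B_{\eps/2}}(x)\lesssim
|\{\xi:\ x\in\theta(\xi)_\eps\}|\lesssim\eps^4 .
\end{equation}

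For $\zeta\in\mathcal Z$, let $F(\zeta)$ be the mean of $f$ on
$\theta_\eps$, where $\theta$ is the bus thread of $\zeta$. Put
$G=|F|$ in state $0$, and $G=|F-F\circ\Phi|$ elsewhere. In state $0$,
at least half of $\theta_\eps$ lies in $K$, and \eqref{box} bounds
$\eps^8G^2$ by a constant times
$h^{-2}\cE_{\theta_\eps}(f)+\int_{\theta_\eps\cap K}f^2$. In the other
states, use \eqref{corner} at each junction of the chain of threads
from $\zeta$ to $\Phi\zeta$. Integrating in $\xi$ with \eqref{overlap}
gives
\begin{equation}\label{G}
\eps^4\int_{\mathcal Z}G^2\lesssim h^{-2}Q(f).
\end{equation}

Let $\mathcal Z_n$ be the union of the $O((n+1)^3)$ dyadic boxes of
size $n$. By (N), $|F|$ is bounded on $\mathcal Z_n$ by the sum of $G$
along an orbit of length $O(n+1)$. This orbit visits no box twice.
Cauchy--Schwarz and preservation of volume give
\[
\int_{\mathcal Z_n}F^2\lesssim(n+1)^4\int_{\mathcal Z_n}G^2 .
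\]
Use this for $n\leq C|\log h|$, with $C$ so large that the other
$\mathcal Z_n$ have total volume at most $h^9$. On those sets use
$F^2\lesssim\eps^{-8}\int_Df^2$. Since $\eps^{-4}\leq h^{-8}$,
\eqref{G} yields
\begin{equation}\label{F}
\eps^4\int_{\mathcal Z}F^2\lesssim h^{-2}|\log h|^4Q(f)+h\int_Df^2 .
\end{equation}

Every thread is joined to the bus thread with the same label by a
bounded chain. So \eqref{box}, \eqref{corner} and both bounds in
\eqref{overlap} give
\begin{equation}\label{half}
\int_{\Gamma_{\eps/2}}f^2\lesssim h^{-2}\cE_D(f)+\eps^4\int_{\mathcal Z}F^2 .
\end{equation}
Finally, each $x\in\Gamma_\eps$ lies in a cube $\{z\}_\eps$ with
$z\in\Gamma$. Go from $x$ to $x+w\in\{z\}_{\eps/2}$ by changing one
coordinate at a time, through points $x^0=x,\dots,x^9=x+w$ of that
cube. Averaging over $w$, and then enlarging its range, gives
\[
f(x)^2\lesssim\eps^{-9}\int_{|w|_\infty<2\eps}\Bigl(
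(1_{\Gamma_{\eps/2}}f^2)(x+w)
+\sum_{i=1}^91_{\{[x^{i-1},x^i]\subset D\}}|f(x^i)-f(x^{i-1})|^2\Bigr)dw .
\]
Integrate in $x$ and apply \eqref{seg} with $r=2\eps$. The result is
$\int_{\Gamma_\eps}f^2\lesssim\int_{\Gamma_{\eps/2}}f^2+h^{-2}\cE_D(f)$.
With \eqref{F}, \eqref{half} and $\int_Kf^2\leq h^{-2}Q(f)$, this gives
\[
\int_Df^2\lesssim h^{-2}|\log h|^4Q(f)+h\int_Df^2 .
\]
For small $h$ the last term is absorbed on the left.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:machine} ii)]
Fix $n$ as in (P). Define $F(q,\xi)=\prod_i\sin^2(\pi\log_2\xi_i)$ on
the boxes of those configurations of size $n$ that never reach state
$0$. Put $F=0$ elsewhere. Then $F$ is Lipschitz, is not identically
zero, and vanishes in state $0$. It satisfies
$F(q,\xi)=F(q',\Lambda\xi)$ on every rule. Define $f$ on
$\Gamma\cup\overline K$ to be $F(q,\xi)$ on threads with label
$(q,\xi)$, and $0$ on $\overline K$. We claim that $f$ is well defined
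and that, for each coordinate vector $e$,
\begin{equation}\label{rigid}
f(z)=f(z+te)\qquad\text{if }z,\ z+te\in\Gamma\cup\overline K
\text{ and }|t|\leq1/4 .
\end{equation}

A point of $\Gamma$ with $x_2<1$ lies over the bus of state $0$ or
over a wire leading to it. The value there is $0$, which settles all
cases involving $\overline K$. Now write points of $\Gamma$ as
$(\sigma,u)\in\R^3\times\R^6$. Consider the part of $\Gamma$ where
$|\sigma-\sigma_0|_\infty<1$, for a lattice point $\sigma_0$. There
the value of $f$ is a function of $u$ alone.
\begin{itemize}
\item If $\sigma_0$ is on the bus of $q$, the value is
$F(q,\kappa^{-1}u)$. On an incoming wire this uses the invariance of $F$.
\item If $\sigma_0$ is gate $j$ of a rule $(q,X)$, the value is
$F(q,\xi)$, with $\xi$ read from the five coordinates $u_i$, $i\neq j$.
\item If $\sigma_0$ is any other point of arc $j$, the value is
$F(q,\xi)$, with $u=\kappa^j(\xi)$.
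\end{itemize}
So $f$ is well defined. The two points in \eqref{rigid} lie in one
such part, and a move of $\sigma$ leaves $u$ unchanged. A move of one
coordinate of $u$ leaves unchanged at least four of the coordinates
from which $\xi$ is read. By \eqref{code}, this proves \eqref{rigid}.

Extend $f$ to $\R^9$ by $f(x)=f(\hat x)$, where $\hat x$ is a Borel
choice of nearest point in $\Gamma\cup\overline K$. Let $x$ and
$x'=x+te$ be in $D$, with $|t|<h\leq1/4$. Then $\hat x\in B$ and
$\hat x'\in B'$, where each of $B,B'$ is a band or $\overline K$, and
$|\hat x'-\hat x-te|\lesssim\eps$. Apply (H) to the map
$(z,z',t)\mapsto z'-z-te$ on $B\times B'\times[-\frac14,\frac14]$. For
small $\eps$ it gives $z\in B$ and $z'\in B'$, within $O(\eps)$ of
$\hat x$ and $\hat x'$, to which \eqref{rigid} applies. Since $f$ is
Lipschitz on $B$ and on $B'$, we get $|f(x)-f(x')|\lesssim\eps$.

Moves within $K$ contribute no energy, and
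$|\Gamma_\eps|\lesssim\eps^4$. Hence $\cE_D(f)\lesssim\eps^6$. On the
other hand, $f$ is continuous on $\Gamma\cup\overline K$ and positive
at some point of a band. Its extension is therefore bounded below on a
fixed neighborhood of that point, and $\int_Df^2\gtrsim\eps^4$. Thus
$\lambda^0\lesssim\eps^2$.
\end{proof}

\section{Some Complements}

The upper bounds on $g(h)$ are also lower bounds on mixing. The
operator $f\mapsto M_h^nf-f_\Omega$ is self-adjoint, so by
interpolation its $L^2$ norm is at most its $L^\infty$ norm. Hence,
for small $h$,
\[
\sup_{x\in\Omega}\Bigl\|M_h^n(x,dy)-\frac{dy}{|\Omega|}\Bigr\|_{TV}
\geq\frac12\bigl(1-g(h)\bigr)^n .
\]
For $d\geq5$, the worst-case mixing time in Example \ref{exa} is
therefore at least of order $h^{d-2}$. On a gapped convex polytope it
is $O(h^{-2})$, by \cite[Theorem 3.1]{DLM}.

By tensorization, replacing $\Omega$ by $\Omega\times(0,1)$ preserves
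the order of $g(h)$. So Theorems \ref{thm:B} and \ref{thm:C} hold in
all larger dimensions. By Theorem \ref{thm:A}, every gapped polytope
of dimension at most four has $g(h)=h^{2+o(1)}$. The least dimension
in which this property is undecidable for gapped polytopes thus lies
between $5$ and $18$. We do not know its value. Nor do we know whether
$\log g(h)/\log h$ converges for every gapped polytope, or whether its
limit can be irrational.

\end{document}
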